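# Lifted action models from traces with missing actions: polynomial-time learning at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Planning, Learning, Action model, Partial observability, Population recovery

## Abstract

Records of an agent's behaviour usually omit most of each state and some of the executed actions. We show that every lifted STRIPS model can be learned from such records in polynomial time, provided that each action is recorded independently with a fixed probability $\omega>0$. The executions and the visible literals may be arbitrary. Given $n$ observed literals, our algorithm returns a model that mispredicts $\tilde O(n^{1-\sigma})$ of them on the true action sequences, where $\sigma=\min\{1/2,\ \omega/(2-2\omega)\}$. It needs to know neither $\omega$ nor where actions are missing. For every $\omega<1$, no learner achieves a better exponent. When $\omega$ is known, the same method approximates a minimal model and the cautious model of the uncorrupted traces, and certifies plans as safe, again with the optimal exponent.

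## 1. Introduction

A symbolic planner needs an action model, and much work has gone into learning this model from recorded executions. Such records have gaps of two kinds: most of the state is not sensed, and some actions never reach the log.

Lamanna et al. [12] formalised learning in the presence of both kinds of gap. They proposed to compute the *minimal* models consistent with the traces, and from these a *cautious* model. Their algorithm, OffLAM$_{\rm PT}$, reasons by cases and has an exponential time bound. For missing actions, its implementation restricts the case analysis and gives up completeness.

There is also an obstacle that computation cannot remove. When two observations of an atom are far apart, some action between them is almost certainly missing, and a missing action can explain almost any change. A model that is wrong on every execution may then be consistent with the whole log (Example 1). So it is not clear that the model can be learned from a reasonable amount of data at all.

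We settle both the computational and the statistical question when actions are hidden independently at random, as in the experiments of [12]. Let $\omega$ be the probability that an action is recorded, let $d$ be the number of pairs of an operator and an atom over its parameters, and put

$$\sigma(\omega)=\min\Big\{\frac12,\ \frac{\omega}{2(1-\omega)}\Big\},\qquad \sigma(1)=\frac12 .$$

The notation $\tilde O$ hides logarithmic factors and constants depending on $\omega$. The contributions are as follows.

- We give a polynomial-time algorithm whose output mispredicts $\tilde O(d^{4\sigma}n^{1-\sigma})$ of the $n$ observed literals when replayed on the true actions (Theorem 1). The input may be a single adversarially chosen execution. The bound does not depend on its length, and the algorithm knows neither $\omega$ nor the positions of the lost actions.
- For known $\omega$, we approximate in polynomial time what could have been deduced had no action been lost: a minimal model, the cautious model, and the set of safe plans (Theorem 2).
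- We prove that the exponent is optimal for all these tasks and every $\omega\in(0,1)$, even with unlimited computation (Theorem 3). In the worst case, losing half of the actions costs the same exponent as losing one percent of them. Below one half the exponent deteriorates.

Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 introduces two rules, which Section 5 analyses. Section 6 presents the algorithm and its guarantees, Section 7 proves the lower bounds, and Section 8 concludes.

## 2. Related work

Most offline learners require the complete action sequence. SAM [10] learns safe lifted models from complete traces. ARMS [19] and SLAF [3] allow partial states and use satisfiability solving to extract a model. EPI-SAM [13] builds, in polynomial time, a safe conformant planning problem from traces with partial states. It disregards actions shown to have neither polarity of a literal as an effect. The rule of Section 4.1 is a counting version of that idea, and we claim no novelty for fully observed actions.

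FAMA [2] and OffLAM$_{\rm PT}$ [12] accept missing actions. Both look for models consistent with the damaged traces, and neither has a polynomial time bound. AMAN [20] treats noisy actions with a graphical model and is evaluated empirically. Gösgens et al. [8] prove completeness results for well-formed domains with hidden predicates and hidden action arguments, and Reiter et al. [18] learn hidden arguments from complete states. In both works the name of every executed action is observed. We know of no earlier polynomial-time guarantee for general STRIPS models with missing actions and arbitrarily hidden states.

Our statistical tools come from *lossy population recovery*, the estimation of a distribution on strings from randomly erased samples. Dvir et al. [5] introduced the problem, Moitra and Saks [15] solved it in polynomial time, and De et al. [4] and Polyanskiy et al. [16] gave sharp bounds. For that problem, the exponent $\sigma$ and its transition at $1/2$ are due to [16]. Laguerre polynomials, and extremal functions of the kind used in Lemma 5, also come from this line of work [9,16,17].

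We show that the search over exponentially many action models reduces to an estimation problem of this kind, with no loss in the exponent. The reduction needs an estimator with one-sided, summable bias and a lower bound for short strings, and we prove both. Making a learner tolerate noise by letting it use only counts is the idea behind Kearns's statistical queries [11].

## 3. Preliminaries

Predicates and operators are given with their arities. An action model assigns to each operator a set of atoms over its parameters (the preconditions) and a consistent set of literals over its parameters (the effects), with the usual STRIPS semantics. As in [12], the arguments of a ground action are distinct.

**Definition 1** *(Slot).* A *slot* is a pair of an operator and an atom over its parameters. The set of slots is $\Lambda$, and $d=|\Lambda|$. A ground action *touches* a ground atom $q$ *through* a slot of its operator if its arguments turn the slot's atom into $q$.

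An action touches at most $d$ atoms, each through exactly one slot. We write a model as $\mathcal M=(R,e)$, where $R\subseteq\Lambda$ lists the preconditions and $e:\Lambda\to\{+,-,0\}$ the effects.

**Definition 2** *(Order and cautious model).* We write $\mathcal M\preceq\mathcal M'$ if $\mathcal M$ has all the preconditions of $\mathcal M'$ and $\mathcal M'$ has all the effects of $\mathcal M$. For a nonempty set $\mathbb M$ of models, $\mathrm{caut}(\mathbb M)$ has the union of their preconditions and the intersection of their effects.

Every member of $\mathbb M$ lies above a minimal one, so this agrees with the definition through minimal models in [12]. We allow an operator to add one of its own preconditions. Such an effect is redundant and never occurs in a minimal consistent model.

**Definition 3** *(Trace).* A *trace* is a sequence $\hat s_0,a_1,\hat s_1,\dots,a_k,\hat s_k$ of ground actions $a_i$ and possibly empty sets $\hat s_i$ of *observed literals*. A model is *consistent* with it if, from some initial state, the actions are executable and produce states $s_i\supseteq\hat s_i$.

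Throughout, $\mathcal T$ is a finite list of traces consistent with an unknown ground truth model $\mathcal M^\star$. Nothing else is assumed about $\mathcal T$.

**Definition 4** *(Log).* An *$\omega$-log* of $\mathcal T$ keeps each action independently with probability $\omega$. In a *marked* log, every lost action is replaced by $\star$. An *unmarked* log only lists, for each trace, the kept actions and the observed literals in chronological order.

The learner receives a log and is judged on $\mathcal T$. The next example shows why consistency with the log is not enough.

**Example 1.** Let $a$ add $p$, let $b$ delete $p$, and let $w$ do nothing. Take $N$ copies of each of the traces $(\neg p,\ a\,w^m,\ p)$ and $(\neg p,\ b\,w^m,\ \neg p)$, with $\omega^m\le N^{-2}$. With probability at least $1-2/N$, every trace loses some $w$.

The model that swaps the effects of $a$ and $b$ is then consistent with a completion of the marked log: read one lost $w$ as $b$ in traces of the first kind, and as $a$ in traces of the second. This model is wrong on all $2N$ true traces. Even exhaustive case reasoning therefore learns neither effect.

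**Definition 5** *(History).* The *history* of a ground atom $q$ in a trace is a string written in chronological order. We write $\oplus$ when $q$ is observed, $\ominus$ when $\neg q$ is observed, and the slot $\alpha$ when an action touches $q$ through $\alpha$. To *restrict* a history to a set $A$ is to delete the symbols outside $A$.

A log of either kind determines the *visible histories*, which are the histories with the symbols of the lost actions deleted.

**Definition 6** *(Defect).* Let $\mathcal M=(R,e)$.

- The *checks* are $\oplus$ and the slots in $R$, which *require* $+$, and $\ominus$, which *requires* $-$.
- The set $A_{\mathcal M}$ of *active* symbols consists of the checks and the slots with $e(\alpha)\neq0$.
- The *outcome* $o_{\mathcal M}(x)$ of an active symbol is its effect if it has one, and otherwise the value that it requires.

A *clash* is a place in a history restricted to $A_{\mathcal M}$ where a symbol is immediately followed by a check requiring the opposite of its outcome. The *defect* $\mathrm{def}(\mathcal M)$ is the number of clashes in all histories of $\mathcal T$. The set of models with defect at most $E$ is $\mathbb M_E$.

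In words, we replay $\mathcal M$ on the true actions and correct its state whenever an observation or a precondition contradicts it. The defect counts the corrections.

**Proposition 1.** *A model is consistent with a trace if and only if it has no clash in the histories of that trace.*

**Proof.** Once the actions are fixed, the atoms evolve independently. In a consistent execution, an atom has value $o_{\mathcal M}(x)$ just after an active symbol $x$ and keeps it until the next active symbol, so there is no clash. Conversely, suppose there is no clash. Give each atom the initial value required by its first active symbol if that is a check, and any value otherwise. By induction along the history, every check is met and the atom has value $o_{\mathcal M}(x)$ after each active $x$. □

Hence $\mathbb M_0$ is the set of models consistent with $\mathcal T$, and $\mathrm{caut}(\mathbb M_0)$ is the cautious model of the traces *before* any action is lost.

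## 4. Learning action models from counts

The method has two rules. The first finds a model from counts of adjacent symbols. The second estimates these counts from a log, without reconstructing any lost action.

### 4.1. Rule for discarding idle slots

**Definition 7** *(Query).* A *query* $Q=(R,S,h)$ consists of a set $R\subseteq\Lambda$, a set $S(\alpha)\subseteq\{+,-\}$ for each slot, and a string $h$ over $\Lambda\cup\{\oplus,\ominus\}$. A model *satisfies* $Q$ if its preconditions are exactly $R$, each $e(\alpha)$ lies in $S(\alpha)\cup\{0\}$, and it has no clash in $h$. Unless stated otherwise, $R=\emptyset$, $S(\alpha)=\{+,-\}$ and $h$ is empty.

The *permitted outcomes* are $+$ for $\oplus$, $-$ for $\ominus$, the members of $S(\alpha)$ for $\alpha\notin R$, and the members of $S(\alpha)\cup\{+\}$ for $\alpha\in R$.

Let $A$ be a set of symbols containing all checks, and let $x\in A$ and $v\in\{+,-\}$. We define $F_R(A,x,v)$ as the number of times that $x$ is immediately followed by a check requiring $-v$ in the histories of $\mathcal T$ restricted to $A$. Then

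$$\mathrm{def}(\mathcal M)=\sum_{x\in A_{\mathcal M}}F_R\big(A_{\mathcal M},x,o_{\mathcal M}(x)\big).\tag{1}$$

Let $G$ be an estimate of $F$ and $\tau$ a threshold. The outcome $v$ of $x$ is *refuted* at $A$ if $G_R(A,x,v)>\tau$, or if $x$ is immediately followed by a check requiring $-v$ in $h$ restricted to $A$. The rule discards a slot when no outcome is left for it.

**Algorithm 1** Prune$(Q,G,\tau)$.

1. Set $A\leftarrow\Lambda\cup\{\oplus,\ominus\}$.
2. While some $x\in A$ has all its permitted outcomes refuted at $A$: if $x$ is a check, **fail**; otherwise remove $x$ from $A$.
3. For each $x\in A$, choose a permitted outcome $o(x)$ that is not refuted at $A$.
4. Return $(R,e)$, where $e(\alpha)=0$ if $\alpha\notin A$, or if $\alpha\in R$ and $o(\alpha)=+$, and $e(\alpha)=o(\alpha)$ otherwise.

**Example 2.** In Example 1 the histories are $\ominus\,a\,w^m\oplus$ and $\ominus\,b\,w^m\ominus$. With exact counts and $\tau=0$, both outcomes of $w$ are refuted, so $w$ is removed. Then $a$ is followed by $\oplus$ and $b$ by $\ominus$, which determines their effects.

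### 4.2. Rule for counting through missing actions

Fix $\delta\in(0,1/2]$ and an integer $n$. We use the rule under either of two conditions:

- **(N1)** $R=\emptyset$ and $\mathcal T$ has at most $n$ observed literals;
- **(N2)** the histories of $\mathcal T$ have total length at most $n$.

In both cases the histories contain at most $n$ checks. We assume $n\ge3d^4$ and $\omega\ge1/n$, since otherwise our bound on the defect exceeds $n$. Put $W=n/d^4$ and $\ell=\ln n$.

Let $L_j(t)=\sum_i\binom ji(-t)^i/i!$ be the Laguerre polynomials. For a trial rate $\nu\in(0,1]$, with $\sigma=\sigma(\nu)$, set

$$t_0=2\sigma\ln W,\qquad r=\frac{\ell}{\ell+1},\qquad \rho=1-\nu+\nu r,\qquad \kappa=\frac{\rho}{\nu r},$$

$$c_j=r^j\Big(\int_0^{t_0}L_j(\kappa t)\,e^{-t}\,dt-2W^{-\sigma}\Big).\tag{2}$$

An *$(x,v)$-pair* in a string is an occurrence of $x$ together with a later check requiring $-v$, with no $\oplus$ or $\ominus$ strictly between them. Its *gap* is the number of symbols strictly between them. Thus $F$ counts the pairs of gap zero. The estimate uses pairs of every gap:

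$$G^\nu_R(A,x,v)=\sum \nu^{-i}\,c_j .\tag{3}$$

The sum runs over the $(x,v)$-pairs in the visible histories restricted to $A$. Here $j$ is the gap of the pair, and $i\in\{0,1,2\}$ is the number of its two ends that are slots.

The integrals in (2) are elementary and can be evaluated to polynomially many bits in polynomial time. We ignore rounding, since an error of at most $1$ in $G$ affects only constants.

## 5. Soundness and completeness of the rules

**Lemma 1** *(Soundness and completeness of pruning).*

1. *If $G\le F+\tau$ everywhere and some consistent model satisfies $Q$, then Prune does not fail.*
2. *A model $\mathcal M$ returned by Prune satisfies $Q$, and $G_R(A_{\mathcal M},x,o_{\mathcal M}(x))\le\tau$ for all $x\in A_{\mathcal M}$.*

**Proof.** For the first part, let $\mathcal M$ be consistent and satisfy $Q$. We show that $A_{\mathcal M}\subseteq A$ throughout. Suppose this holds, and let $x\in A_{\mathcal M}$. If $x$ is immediately followed by a check in a string restricted to $A$, the same is true after restriction to $A_{\mathcal M}$, because both symbols survive.

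Hence $F_R(A,x,o_{\mathcal M}(x))\le\mathrm{def}(\mathcal M)=0$, and the estimate is at most $\tau$. For the same reason, $h$ does not refute $o_{\mathcal M}(x)$. This outcome is permitted, so step 2 never selects $x$. All checks lie in $A_{\mathcal M}$, so Prune does not fail.

For the second part, the returned model has active set $A$ and outcomes $o$, which are permitted and not refuted. □

The next lemma shows that the weights (2) almost undo the losses, and that they err in one direction only. Put

$$B_\nu=8\ell\,\nu^{-1}W^{-\sigma(\nu)},\qquad \Gamma_\nu=16\ell^3\,W^{1/2-\sigma(\nu)} .$$

**Lemma 2** *(Weights).* *For $J\sim\mathrm{Bin}(k,\nu)$ we have $\mathbb E\,c_J=\mathbf 1[k=0]-b_k$, where $b_k\ge0$ and $\sum_kb_k\le B_\nu$. Moreover, $\sum_j(j+1)|c_j|\le\Gamma_\nu$.*

**Proof.** We use three facts.

- $\int_0^\infty L_k(t)e^{-t}dt=\sum_i\binom ki(-1)^i=\mathbf 1[k=0]$.
- If $I\sim\mathrm{Bin}(k,u)$, then $\mathbb E\,L_I(t)=L_k(ut)$, because $\mathbb E\binom Ii=u^i\binom ki$.
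- $|L_k(t)|\le e^{t/2}$ for $t\ge0$ [1, formula 22.14.12].

Multiplying the probabilities of $\mathrm{Bin}(k,\nu)$ by $r^j$ gives $\rho^k$ times those of $\mathrm{Bin}(k,1/\kappa)$. So $\mathbb E\,r^J=\rho^k$ and $\mathbb E[r^JL_J(\kappa t)]=\rho^kL_k(t)$. Therefore

$$b_k=\rho^k\Big(\int_{t_0}^\infty L_k(t)e^{-t}dt+2W^{-\sigma}\Big).$$

The integral has absolute value at most $2e^{-t_0/2}=2W^{-\sigma}$. Thus $0\le b_k\le4\rho^kW^{-\sigma}$. Since $1-\rho=\nu/(\ell+1)\ge\nu/(2\ell)$, the sum of the $b_k$ is at most $B_\nu$.

Next, $\kappa-2=\frac{1-\nu}{\nu}(1+\frac1\ell)-1$ and $\sigma\frac{1-\nu}{\nu}\le\frac12$. As $\ln W\le\ell$, this gives

$$(\kappa/2-1)\,t_0\le(1/2-\sigma)\ln W+1/2 .$$

The integrand in (2) is therefore at most $\sqrt e\,W^{1/2-\sigma}$ in absolute value, and $t_0\le\ell$. So $|c_j|\le4\ell\,r^jW^{1/2-\sigma}$. Finally, $\sum_j(j+1)r^j=(\ell+1)^2\le4\ell^2$. □

The next two lemmas assume (N1) or (N2). They do not use the consistency of $\mathcal T$ with any model.

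**Lemma 3** *(Bias).* *If the log has rate $\nu$, then $\mathbb E\,G^\nu\le F$ everywhere, and for each $R$ and $A$,*

$$\sum_{x,v}\big(F_R(A,x,v)-\mathbb E\,G^\nu_R(A,x,v)\big)\le nB_\nu .$$

**Proof.** Observations are never lost, so the visible pairs are exactly the true pairs whose ends survive. The slots of one history come from different actions and survive independently. A true pair of gap $k$ with $i$ slots as ends is visible with probability $\nu^i$, and its visible gap is then $\mathrm{Bin}(k,\nu)$. Its expected contribution to (3) is $\mathbf 1[k=0]-b_k$.

For each $k$, an occurrence of a check is the later end of at most one pair of gap $k$, over all $x$ and $v$. Summing over $k$ and the at most $n$ checks proves the claim. □

**Lemma 4** *(Concentration).* *For a log of any rate, each value $G=G^\nu_R(A,x,v)$ satisfies*

$$\Pr\big(|G-\mathbb EG|>t\big)\le2\exp\Big(-\frac{t^2\nu^4}{8dn\Gamma_\nu^2}\Big).$$

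**Proof.** The log is determined by one independent coin per action.

Under (N1), write $G=\sum_yZ_y$, where $Z_y$ collects the pairs ending at the observation $y$. Then $|Z_y|\le\Gamma_\nu/\nu$. The variable $Z_y$ depends only on the slots since the previous observation in its history, or since its start. Each coin therefore influences at most $d$ of the $Z_y$.

Finner's inequality [6] (see also [7]) states that $\mathbb E\prod_yY_y\le\prod_y(\mathbb E\,Y_y^d)^{1/d}$ for nonnegative functions $Y_y$ of independent variables, if each variable influences at most $d$ of them. With Hoeffding's lemma it gives

$$\mathbb E\,e^{s(G-\mathbb EG)}\le\exp\big(s^2dn\Gamma_\nu^2/(2\nu^2)\big)$$

for all real $s$. Markov's inequality then gives the claim.

Under (N2), consider inserting one slot into a restricted history. For each $j$, this creates at most two pairs of gap $j$. Also, at most $j+1$ existing pairs of gap $j$ straddle the new symbol, and their gap becomes $j+1$. So $G$ changes by at most

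$$\nu^{-2}\sum_j\Big(2|c_j|+(j+1)\big(|c_j|+|c_{j+1}|\big)\Big)\le4\Gamma_\nu/\nu^2 .$$

If action $i$ touches $d_i\le d$ atoms, its coin changes $G$ by at most $\gamma_i=4d_i\Gamma_\nu/\nu^2$, and $\sum_id_i^2\le dn$. McDiarmid's inequality [14], $\Pr(|G-\mathbb EG|>t)\le2\exp(-2t^2/\sum_i\gamma_i^2)$, gives the claim. □

Set

$$\Delta_\nu=\nu^{-2}\,\Gamma_\nu\sqrt{8dn\ln\big(4^{d+1}(d+2)n^2/\delta\big)} .$$

There are at most $2(d+2)4^d$ choices of $(R,A,x,v)$. So for any fixed set of at most $n^2$ trial rates, with probability at least $1-\delta$,

$$|G^\nu-\mathbb E\,G^\nu|\le\Delta_\nu\quad\text{for all these rates and all arguments.}\tag{4}$$

Under (N1), the arguments are those with $R=\emptyset$. Because (4) is uniform, Prune may choose the sets $A$ adaptively. Since $d^2\sqrt W=\sqrt n$, there is an absolute constant $C$ such that

$$(d+2)(2\Delta_\nu+1)+nB_\nu\ \le\ \Phi(\nu):=C\,\nu^{-2}\ln^4(n/\delta)\; n\Big(\frac{d^4}{n}\Big)^{\sigma(\nu)}.\tag{5}$$

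Note that $\nu\,\Phi(\nu)$ is non-increasing in $\nu$.

## 6. Algorithm CountLAM

An unmarked log does not show how many actions were lost. The algorithm therefore tries the possible rates from the top down. Too high a rate is harmless, because a clash survives further losses with fair probability.

**Algorithm 2** CountLAM.

1. For $\nu=1,\ 1-n^{-2},\ 1-2n^{-2},\dots,n^{-2}$, run Prune with the default query, the estimate $G^\nu$ and the threshold $\Delta_\nu+1$.
2. Return the first model found, or the empty model if every call fails.

**Theorem 1** *(Learning at an unknown rate).* *Let $\mathcal T$ have at most $n$ observed literals. Given an unmarked $\omega$-log, CountLAM runs in time polynomial in $n$, $d$, $\ln(1/\delta)$ and the size of the log. With probability at least $1-\delta$, it returns a model $\mathcal M$ with*

$$\mathrm{def}(\mathcal M)\le\Phi(\omega)=C\,\omega^{-2}\ln^4(n/\delta)\;d^{4\sigma(\omega)}\,n^{1-\sigma(\omega)} .$$

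**Proof.** There are at most $n^2$ calls, and each evaluates $O(d^2)$ sums of the form (3). This gives the running time. Now assume (4).

Fix a trial rate $\nu\ge\omega$ and put $\lambda=\omega/\nu$. The log can be generated in two stages: keep each action with probability $\lambda$, then keep each survivor with probability $\nu$. Let $F'$ denote the counts after the first stage. Lemma 3, applied conditionally on that stage, gives

$$\mathbb E\,G^\nu\le\mathbb EF',\qquad\sum_{x,v}(\mathbb EF'-\mathbb E\,G^\nu)\le nB_\nu .\tag{6}$$

Since $R=\emptyset$, all checks are observations. In a restricted history, an observation keeps its immediate predecessor with probability at least $\lambda$, and an observation with no predecessor never gains one. Hence

$$\lambda F\le\mathbb EF'\le F+(1-\lambda)n .\tag{7}$$

For the smallest trial rate $\nu\ge\omega$, we have $(1-\lambda)n\le1/(n\omega)\le1$. Then (4), (6) and (7) give $G^\nu\le F+\Delta_\nu+1$. The model $\mathcal M^\star$ without its preconditions is consistent and satisfies the query. By Lemma 1, this call would not fail, so the algorithm stops at some $\nu\ge\omega$.

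Let $\mathcal M$ be returned at that rate. By (1), (7), (6), (4) and Lemma 1,

$$\lambda\,\mathrm{def}(\mathcal M)\le\sum_{x\in A_{\mathcal M}}\mathbb EF'\big(A_{\mathcal M},x,o_{\mathcal M}(x)\big)\le(d+2)(2\Delta_\nu+1)+nB_\nu .$$

Here $\mathbb EF'$ is a fixed function, evaluated at the returned arguments. By (5), $\mathrm{def}(\mathcal M)\le\nu\Phi(\nu)/\omega\le\Phi(\omega)$. □

Theorem 1 concerns effects. The next theorem adds preconditions and the objects studied in [12]. For a marked log, (N2) holds when $n$ is the number of observed literals plus $d$ times the number of steps. A planning problem below has a complete initial state and a conjunction of literals as its goal.

**Theorem 2** *(Minimal models, cautious model and safe plans).* *Assume (N2), let $\omega$ be known, and write $\Phi=\Phi(\omega)$. There are polynomial-time procedures that, given an $\omega$-log, provide all of the following with probability at least $1-\delta$.*

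- *(a) A model in $\mathbb M_\Phi$ such that no model consistent with $\mathcal T$ lies strictly below it.*
- *(b) A model $\widehat{\mathcal M}$ with $\mathrm{caut}(\mathbb M_\Phi)\preceq\widehat{\mathcal M}\preceq\mathrm{caut}(\mathbb M_0)\preceq\mathcal M^\star$.*
- *(c) A test for plans, correct for all problems and plans simultaneously. Every accepted plan is valid in all models of $\mathbb M_0$, and so in $\mathcal M^\star$. Every plan valid in all models of $\mathbb M_\Phi$ is accepted.*

**Proof.** Run every query with $G^\omega$ and $\tau=\Delta_\omega$, and assume (4). Lemmas 1 and 3, with (1) and (5), give two properties for all queries at once:

- a query satisfied by a consistent model does not fail;
- every returned model satisfies its query and lies in $\mathbb M_\Phi$.

We also use that dropping preconditions preserves consistency.

(a) Consider the $3d$ constraints "$\alpha$ is a precondition", "$e(\alpha)\ne+$" and "$e(\alpha)\neq-$". A set of constraints defines a query. Start with the empty set, whose query does not fail. Try to add each constraint in turn, and keep it if the resulting query does not fail. Output the last model $\mathcal M$ returned.

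Suppose that $\mathcal M'\prec\mathcal M$ is consistent. Then $\mathcal M'$ meets every constraint that $\mathcal M$ meets, and also some constraint that $\mathcal M$ violates. The latter was not kept. But when it was tried, $\mathcal M'$ without its unrequested preconditions satisfied the query. This is a contradiction.

(b) Give $\widehat{\mathcal M}$ the precondition $\alpha$ if the query with $R=\{\alpha\}$ does not fail. Give it the effect $e(\alpha)=v$ if the query with $S(\alpha)=\{-v\}$ fails. By the first property, $\widehat{\mathcal M}$ has every precondition of a consistent model, and only effects common to all consistent models. By the second, each of its preconditions occurs in some model of $\mathbb M_\Phi$, and each effect that it lacks is missing from some model of $\mathbb M_\Phi$.

(c) Let the plan be $a_1,\dots,a_k$. For an atom $q$, let $h_{q,i}$ consist of the symbol $\oplus$ or $\ominus$ giving the initial value of $q$, followed by the slots through which $a_1,\dots,a_i$ touch $q$. Pose these queries:

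- whenever $a_i$ touches $q$ through $\alpha$, the query with $R=\{\alpha\}$ and $h=h_{q,i-1}\,\ominus$;
- for each goal literal, on an atom $q$, the query whose string is $h_{q,k}$ followed by the observation of the opposite literal.

Accept the plan if all these queries fail.

Suppose the plan is invalid in a consistent model, and consider the first violated precondition or, if there is none, a violated goal literal. After dropping its other preconditions, the model satisfies the corresponding query. So the plan is rejected.

Conversely, suppose some query returns a model, which lies in $\mathbb M_\Phi$. It has no clash in $h$, so its effects give $q$ the value shown by the last symbol of $h$. That value violates one of its preconditions or the goal, so the plan is invalid in this model. □

If every inconsistent model has defect above $\Phi$, then $\mathbb M_\Phi=\mathbb M_0$. The outputs are then *exactly* a minimal model, the cautious model and the safe plans of the uncorrupted traces.

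A small defect also implies accuracy on new traces.

**Corollary 1** *(Generalisation).* *Fix $\omega$. Let $\mathcal T$ consist of $N$ independent draws from any distribution on traces consistent with $\mathcal M^\star$, each contributing at most $m$ to the count in (N1) or (N2). There is*

$$N=\tilde O\big(d^4\,m^{1/\sigma-1}\,\varepsilon^{-1/\sigma}\big)$$

*such that, with probability at least $1-2\delta$, the model of Theorem 1 or Theorem 2(a), respectively, is consistent with a fresh trace with probability at least $1-\varepsilon$.*

**Proof.** Take $n=Nm$. By (5), an $N$ of the stated size gives $\Phi\le\varepsilon N/2$ and $6^de^{-\varepsilon N/8}\le\delta$. By Proposition 1, the output is inconsistent with at most $\varepsilon N/2$ of the traces. By Chernoff's bound, a fixed model with error above $\varepsilon$ has this property with probability at most $e^{-\varepsilon N/8}$. There are $6^d$ models. □

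**Remark** *(Hidden arguments).* In [12], the name and the arguments of an action may be hidden separately. Suppose each is shown independently with a known probability $\omega$, and predicates have arity at most $k$. A touch is recognised when the name and the at most $k$ arguments of its slot are shown. By discarding recognised touches at random, we can make each survive with probability exactly $\omega^{k+1}$. The proofs of Lemmas 3 and 4 use only this probability and independence between different actions. So Theorem 2 holds with $\omega^{k+1}$ in place of $\omega$, whatever the arity of the operators.

## 7. Optimality of the learning rate

We construct two worlds that require different models but produce almost the same logs. In this section $\omega\in(0,1)$ is fixed, $\sigma=\sigma(\omega)$, $N$ is large, and constants may depend on $\omega$. We now put $\ell=\ln N$ and $m=\lceil10\ell^3\rceil$.

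We use the Hellinger distance, defined by $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It does not increase under processing, and its square is subadditive over independent samples. It satisfies $\mathrm{TV}^2\le\mathrm{Hel}^2\le\min\{2\,\mathrm{TV},\chi^2\}$, where TV is the total variation distance.

For a distribution $\mu$ on $\{0,\dots,m\}$, define $P_\mu$ as follows. Draw $k\sim\mu$, draw a uniform binary string of length $m$ with $k$ ones, and replace each bit by $\star$ independently with probability $1-\omega$.

**Lemma 5** *(Indistinguishable distributions).* *There are $\mu,\mu'$ with $\mu(0)=N^{-\sigma}/m^3$, $\mu'(0)=0$ and $\mathrm{Hel}^2(P_\mu,P_{\mu'})=o(1/N)$.*

**Proof.** Let $\theta=1/\ell$, $s=\lceil(\omega+\theta)m\rceil$ and $\nu=s/m$. For large $N$ we have $\nu\le\omega+2\theta<1$.

Consider revealing exactly $s$ uniformly chosen bits. From this observation one can simulate $P_\mu$, without knowing $\mu$, up to total variation

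$$\Pr(\mathrm{Bin}(m,\omega)>s)\le e^{-2\theta^2m}\le N^{-20}.$$

Given the number $j$ of revealed ones, the observation does not depend on $\mu$. It therefore suffices to make the $\chi^2$ divergence between the two laws of $j$ be $o(1/N)$. Given $k$, the law of $j$ is $\mathrm{hyp}(j\mid k)=\binom kj\binom{m-k}{s-j}/\binom ms$.

We construct below a real polynomial $f(u)=\sum_{k\le m}f_ku^k$ with $f(1)=0$, $f_0=N^{-\sigma}$, $|f_k|\le2$ and, uniformly in $j$,

$$D(j):=\sum_kf_k\,\mathrm{hyp}(j\mid k)=O(mN^{-1/2}).\tag{8}$$

Given $f$, let $\mu'$ be uniform on $\{1,\dots,m\}$ and put $\mu(k)=\mu'(k)+f_k/m^3$, which is a probability distribution. If $k$ were uniform on $\{0,\dots,m\}$, then $j$ would be uniform on $\{0,\dots,s\}$. So under $\mu'$ each $j$ has probability at least $\frac1{s+1}-\frac1{m+1}\ge\frac1{2m^2}$. Hence

$$\chi^2\le m\cdot2m^2\cdot m^{-6}\cdot O(m^2/N)=o(1/N).$$

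If $\omega\ge1/2$, the polynomial $f(u)=N^{-1/2}(1-u)$ has the required properties.

Now let $\omega<1/2$, so that $\nu\le1/2$ for large $N$. Put $\zeta=1-2\theta$, $K=\lceil\ell^2\rceil$ and

$$\varphi(u)=\exp\Big(-\sigma\ell\,\frac{1+\zeta u}{1-\zeta u}\Big)=\sum_k\varphi_ku^k,\qquad f(u)=(1-u)\sum_{k<K}\varphi_ku^k .$$

Since $|\varphi|\le1$ on $|u|<1/\zeta$, Cauchy's estimate gives $|\varphi_k|\le\zeta^k$. So $|f_k|\le2$. Also $f(1)=0$ and $f_0=N^{-\sigma}$.

We first show that

$$|f(u)|=O(N^{-1/2})\quad\text{whenever }|u-(1-\nu)|\le\nu+\theta .\tag{9}$$

For such $u$ we have $|\zeta u|\le1-\theta$, so truncating $\varphi$ costs at most $(1-\theta)^K/\theta\le\ell/N$. The point $w=\zeta u$ lies in the disc with centre $1-\nu'$ and radius $\nu'$, where $\nu'=2\theta+\zeta\nu\le\omega+4\theta$. On that disc,

$$\mathrm{Re}\,\frac{1+w}{1-w}\ge\frac1{\nu'}-1\ge\frac{1-\omega}{\omega}-\frac{4\theta}{\omega^2}.$$

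Since $\sigma(1-\omega)/\omega=1/2$, we get $|\varphi(u)|\le e^{4\sigma/\omega^2}N^{-1/2}$. This proves (9).

Let $U=1-\nu+\nu y$ and $V=1-\nu+\nu z$. The coefficient of $y^jz^{s-j}$ in $U^kV^{m-k}$ is $\mathrm{hyp}(j\mid k)\Pr(\mathrm{Bin}(m,\nu)=s)$. The last probability is at least $1/(m+1)$, because $s$ is the mode. By Cauchy's estimate,

$$|D(j)|\le(m+1)\max_{|y|=|z|=1}\Big|\sum_kf_kU^kV^{m-k}\Big| .$$

Here $|U|,|V|\le1$, and we distinguish two cases.

1. If $|1-V|\le\theta/2$, then $|U/V-U|\le\theta$. The sum equals $V^mf(U/V)$, which is $O(N^{-1/2})$ by (9).
2. Otherwise $|V|^2=1-\frac{1-\nu}{\nu}|1-V|^2\le1-\theta^2/4$. The sum is then at most $2(K+1)e^{-\theta^2(m-K)/8}\le2(K+1)/N$ in absolute value.

This proves (8). □

**Theorem 3** *(Optimality).* *Fix $\omega\in(0,1)$, let $N$ be large, and put $Z=N^{1-\sigma}/(4m^3)=\Theta(N^{1-\sigma}/\ln^9N)$. Consider one atom and four operators without parameters. For every learner, even one that knows $\omega$ and receives a marked log, there is a list $\mathcal T$ of $2N$ traces on which its output has defect at least $Z$ with probability at least $1/3$. These traces have $O(\ln^3N)$ actions each and show their first and last states.*

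*Likewise, every procedure violates guarantee (b), or respectively (c), of Theorem 2 with probability at least $1/3$ on some such list, if $\Phi$ is replaced by a number below $Z$.*

Here $n=4N$ under (N1) and $n=O(N\ln^3N)$ under (N2). The bounds of Theorems 1 and 2 are thus optimal in $n$ up to logarithmic factors.

**Proof.** The operators are `on`, `off`, `wait` and `try`, and none has a precondition. The first adds $p$, the second deletes $p$, and the third does nothing. In world 1, `try` adds $p$. In world 2, it does nothing.

All traces start in $\neg p$. A *positive trace of weight $k$* executes `try`, then $k$ copies of `on` and $m-k$ copies of `wait` in uniformly random order, and ends in $p$. A *negative trace* uses `off` in place of `on` and ends in $\neg p$. For $k\ge1$, both kinds are legal in both worlds. The positive trace of weight zero is legal only in world 1, and the negative one only in world 2.

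Draw $N$ traces independently, choosing each sign by a fair coin. In world 1, draw the weights of positive traces from $\mu$ and those of negative traces from $\mu'$. In world 2, exchange $\mu$ and $\mu'$. In both worlds, append $N$ copies of $(\neg p,\ \texttt{wait},\ \neg p)$.

By Lemma 5, the marked logs of the two worlds are at total variation distance $o(1)$. If the world is chosen by a fair coin, no procedure identifies it with probability above $1/2+o(1)$. The expected number of traces of weight zero is $2Z$, so with probability $1-o(1)$ there are at least $Z$ of them. On this event, success in any of the three tasks identifies the world, as we now show.

A model with defect below $Z$ is consistent with the weight-zero trace of its world. No model is consistent with both weight-zero traces, since they differ only in the final state. So such a model identifies the world.

In world 1, a model with defect below $Z$ is also consistent with the appended trace, so its `wait` does not add $p$. Its `try` therefore adds $p$ and has no precondition. Guarantee (b) then forces this effect in world 1, and forbids it in world 2. Guarantee (c) forces acceptance of the one-step plan `try` from $\neg p$ to $p$ in world 1, and forbids it in world 2.

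Each task therefore fails with probability at least $1/2-o(1)$ on average. Hence it fails with probability at least $1/3$ on some fixed $\mathcal T$. □

Finally, a lower bound on the visibility of each action cannot replace the assumption of uniform, independent losses.

**Proposition 2.** *Fix an integer $k\ge2$. If losses may depend on the trace and on one another, subject only to each action being lost with probability at most $1/k$, then every learner has defect $\Omega(N/k)$ with probability at least $1/3$ on some list of $2N$ traces, for large $N$.*

**Proof.** Use the previous construction with $m=k$. Let $\mu'$ be concentrated on $1$, and let $\mu(0)=1/k$ and $\mu(1)=1-1/k$. In a trace of weight zero, hide one uniformly chosen `wait`. In a trace drawn from $\mu'$, hide its single `on` or `off` with probability $1/k$. Hide nothing else. The logs of the two worlds have the same law, and with probability $1-o(1)$ there are at least $N/(4k)$ traces of weight zero. The rest of the argument is unchanged. □

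## 8. Conclusions

When actions are missing, consistency with the log may say nothing about the action model, while weighted counts of pairs of symbols still determine it. We used such counts to learn lifted STRIPS models in polynomial time from any fixed fraction of randomly retained actions, with no assumption on the executions or on which literals are observed. For every $\omega<1$, the best achievable worst-case defect is $n^{1-\sigma(\omega)}$ up to logarithmic factors and a polynomial in $d$. The same rate governs the cautious model and the certification of safe plans.

The optimality is a worst-case statement, and densely observed states can allow faster rates. We do not claim that the dependence on $d$ is optimal, and we have not tested the method experimentally. Theorem 2 needs the value of $\omega$, and its test validates plans without searching for them. Unknown loss rates that differ between operators, and actions with repeated arguments, remain to be studied.

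## References

[1] M. Abramowitz, I.A. Stegun, Handbook of Mathematical Functions, National Bureau of Standards, 1964.

[2] D. Aineto, S. Jiménez, E. Onaindia, Learning action models with minimal observability, Artif. Intell. 275 (2019) 104–137.

[3] E. Amir, A. Chang, Learning partially observable deterministic action models, J. Artif. Intell. Res. 33 (2008) 349–402.

[4] A. De, R. O'Donnell, R. Servedio, Sharp bounds for population recovery, arXiv:1703.01474, 2017.

[5] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff, Restriction access, in: ITCS, 2012, pp. 19–33.

[6] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann. Probab. 20 (1992) 1893–1901.

[7] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan, A tail bound for read-k families of functions, Random Struct. Algorithms 47 (2015) 99–108.

[8] J. Gösgens, N. Jansen, H. Geffner, Learning lifted action models from traces with minimal information about actions and states, arXiv:2605.18627, 2026.

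[9] S. Jana, Y. Polyanskiy, Y. Wu, Extrapolating the profile of a finite population, arXiv:2005.10561, 2020.

[10] B. Juba, H.S. Le, R. Stern, Safe learning of lifted action models, in: KR, 2021, pp. 379–389.

[11] M. Kearns, Efficient noise-tolerant learning from statistical queries, J. ACM 45 (1998) 983–1006.

[12] L. Lamanna, L. Serafini, A. Saetti, A.E. Gerevini, P. Traverso, Lifted action models learning from partial traces, Artif. Intell. 339 (2025) 104256.

[13] H.S. Le, B. Juba, R. Stern, Learning safe action models with partial observability, in: AAAI, 2024, pp. 20159–20167.

[14] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, 1989, pp. 148–188.

[15] A. Moitra, M. Saks, A polynomial time algorithm for lossy population recovery, in: FOCS, 2013, pp. 110–116.

[16] Y. Polyanskiy, A.T. Suresh, Y. Wu, Sample complexity of population recovery, in: COLT, 2017, arXiv:1702.05574.

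[17] Y. Polyanskiy, Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616, 2019.

[18] J. Reiter, J.E. Gebler, H. Geffner, Differentiable learning of lifted action schemas for classical planning, arXiv:2605.13282, 2026.

[19] Q. Yang, K. Wu, Y. Jiang, Learning action models from plan examples using weighted MAX-SAT, Artif. Intell. 171 (2007) 107–143.

[20] H.H. Zhuo, S. Kambhampati, Action-model acquisition from noisy plan traces, in: IJCAI, 2013, pp. 2444–2450.
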